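# THE SMALL-STEP LIMIT OF HYBRID-EXTRAGRADIENT METHODS FOR NONEXPANSIVE SEMIGROUPS AND REFLEXIVITY OF THE CONSTRAINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid-extragradient step composes an equilibrium resolvent, two projected steps and a nonexpansive semigroup on a bounded closed convex subset $C$ of a Hilbert space. We ask when its iterates have a limit as the step size tends to zero, without assuming a common solution. In a separable Hilbert space, the limit exists for all data if and only if the Banach space with unit ball $C-C$ is reflexive and a translate of $C$ has interior in that space. The same condition decides whether the output of the hybrid method converges for all data with a strongly monotone bifunction. Sufficiency holds in every Hilbert space, even when the domains of the generators are disjoint.

**Key Words and Phrases:** Generalized equilibrium problem, nonexpansive semigroup, hybrid method, product formula, maximal monotone operator, reflexivity.

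**2020 Mathematics Subject Classification:** 47H20, 47H05, 47H09, 47J25, 46B10.

## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$. By *data on $C$* we mean:

- a nonexpansive semigroup $\{S(t):t\ge0\}$ on $C$, with continuous orbits;
- a bifunction $F:C\times C\to\mathbb R$ satisfying (A1)–(A4) of Section 2, with resolvents $T_h$;
- inverse-strongly monotone mappings $G,A,B:C\to H$;
- a weight $\theta\in(0,1]$.

In 2012, Katchang and Kumam [11] studied a hybrid method and a shrinking projection method for finding a point of
$$\Omega=\bigcap_{t\ge0}\operatorname{Fix}S(t)\cap VI(C,A)\cap VI(C,B)\cap GEP(F,G).$$
The last three sets consist of the solutions of the variational inequalities for $A$ and $B$ and of the generalized equilibrium problem for $(F,G)$. When all four step sizes equal $h$, both methods use the mapping $W_h:C\to C$ given by
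$$\begin{cases}u=T_h(x-hGx),\\ v=P_C(u-hBu),\\ z=P_C(v-hAv),\\ W_hx=(1-\theta)u+\theta S(h)z.\end{cases}\tag{1.1}$$

In [11], the times vary and $\Omega$ is assumed nonempty. If we keep a small $h$ fixed, the methods converge even when $\Omega$ is empty. Indeed, $W_h$ is nonexpansive and $C$ is bounded. By the theorems of Nakajo and Takahashi [16] and of Takahashi, Takeuchi and Kubota [18], both methods, started at $x_0\in C$, converge to
$$p_h=P_{\operatorname{Fix}W_h}x_0.\tag{1.2}$$
It is natural to ask whether this output settles down as $h\to0$, and whether the underlying product has a limit
$$\lim_{n\to\infty}(W_{t/n})^nx.\tag{1.3}$$

In 1970, Brezis and Pazy [5] proved product formulas of this kind under a maximality assumption on the sum of the generators. In 1978, Kato and Masuda [12] removed that assumption when all the generators are subdifferentials. In 1982, Kobayashi [13] treated two semigroups with multivalued generators whose sum is maximal monotone. Product formulas can fail in general, as Kurtz and Pierre [14] showed for nonlinear semigroups in a Banach space, and Matolcsi and Shvidkoy [15] for a linear semigroup and a projection. For two bifunctions, Briceño-Arias [7] obtained a sum rule when $\operatorname{span}(C-C)$ is closed. These results do not decide (1.3), where $S$ is arbitrary, $F$ is finite everywhere, and $C$ may have empty interior.

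In this paper, we show that the answer depends on a second norm. Let
$$V=\operatorname{span}(C-C),\quad\text{with closed unit ball }C-C.$$
We call $C$ a *reflexive body* if $V$ is reflexive and $C-c$ has nonempty interior in $V$ for one, and hence every, $c\in C$.

On a reflexive body, (1.3) exists for all data, and we identify its generator (Theorem 3.1). On every other bounded closed convex subset of a separable Hilbert space, there are data for which neither (1.2) nor (1.3) converges, even weakly (Theorem 3.5). For example, on the unit ball of $L^p[0,1]$ in $L^2[0,1]$, the product formula always holds when $2\le p<\infty$ and can fail when $p=\infty$.

The convergence proof uses the resolvent method of [6, 13] and an argument from the theory of Simons' condition (NI) [17]. The triangular form in the counterexample is related to Gossez's operator [10].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and identify operators with their graphs. The standing assumptions on $F$ are as follows, for all $x,y,z\in C$:

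(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

We call $F$ *strongly monotone* if $F(x,y)+F(y,x)\le-\mu\|x-y\|^2$ for some $\mu>0$. The mappings $G,A,B$ are monotone, Lipschitz and bounded on $C$. Therefore
$$\Phi(x,y)=F(x,y)+\langle Gx+\theta Ax+\theta Bx,\,y-x\rangle$$
also satisfies (A1)–(A4). Each function $\Phi(y,\cdot)$ is weakly lower semicontinuous and bounded below on $C$.

**Lemma 2.1.** ([1, 3, 9]) *For $w\in H$ and $h>0$, exactly one point $u=T_hw\in C$ satisfies*
$$hF(u,y)\ge\langle w-u,y-u\rangle\quad\text{for all }y\in C.$$
*Moreover, $T_h=(I+hA_F)^{-1}$, where the operator*
$$A_F=\{(x,f)\in C\times H:F(x,y)\ge\langle f,y-x\rangle\text{ for all }y\in C\}$$
*is maximal monotone.*

Let $\mathcal M(C)$ be the set of maximal monotone operators $M$ with $\overline{D(M)}=C$. We give it the topology of pointwise convergence of $(I+M)^{-1}$ on $H$.

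**Lemma 2.2.** (See Brezis [4]) *The formula $S(t)x=\lim_n(I+\frac tnM)^{-n}x$ gives a bijection between $\mathcal M(C)$ and the nonexpansive semigroups on $C$. It has the following properties.*

1. *$(I+\rho M)^{-1}x\to x$ as $\rho\downarrow0$, for every $x\in C$.*
2. *$D(M)$ is the set of points with Lipschitz orbits.*
3. *Convergence in $\mathcal M(C)$ implies pointwise convergence of all resolvents and of the semigroups.*
4. *For $(a,a^*)\in M$, $z\in C$ and $h>0$,*
$$\|S(h)z-a\|^2-\|z-a\|^2\le2\int_0^h\langle a^*,a-S(\tau)z\rangle\,d\tau.\tag{2.1}$$

From now on, $M$ denotes the operator corresponding to $S$.

**Lemma 2.3.** (Brezis and Pazy [6]) *Let $L$ be monotone, with $\overline{D(L)}=C\subset R(I+\lambda L)$ for all $\lambda>0$. Let $W_h:C\to C$ be nonexpansive mappings such that*
$$\lim_{h\to0}\Big(I+\frac\lambda h(I-W_h)\Big)^{-1}w=(I+\lambda L)^{-1}w\quad\text{for all }w\in C,\ \lambda>0.$$
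*Then, for every $x\in C$, $(W_{t/n})^nx$ converges to $\lim_n(I+\frac tnL)^{-n}x$, uniformly for bounded $t\ge 0$.*

The set $C-C$ is convex, symmetric and weakly compact in $H$. Hence $V$ is a Banach space, continuously embedded in $H$. Each element of $H$ acts on $V$ through the inner product, and we also write $\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ with $V$. Put
$$\widetilde M=\{(x,q)\in C\times V^*:\langle q-a^*,x-a\rangle\ge0\text{ for all }(a,a^*)\in M\}.$$

**Lemma 2.4.** *Suppose that $V$ is reflexive. Then $\operatorname{conv}D(M)$ is dense in $C$ for the norm of $V$, the operator $\widetilde M$ is monotone, and*
$$\inf_{(a,a^*)\in M}\langle q-a^*,x-a\rangle\le0\quad\text{for all }(x,q)\in C\times V^*.\tag{2.2}$$

*Proof.* We may assume that $0\in C$. Then $C$ is weakly compact in $V$, so the weak topologies of $V$ and $H$ agree on $C$. The density assertion follows from Mazur's theorem.

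Take $a=(I+\rho M)^{-1}x$ and $a^*=(x-a)/\rho$. As $\rho\downarrow0$, we have $a\to x$ in $H$, and hence $a\rightharpoonup x$ in $V$. Thus
$$\langle q-a^*,x-a\rangle\le\langle q,x-a\rangle\to0,$$
which proves (2.2).

Finally, let $(x,q)$ be the midpoint of two elements $(x_1,q_1)$ and $(x_2,q_2)$ of $\widetilde M$. For every $(a,a^*)\in M$,
$$\langle q-a^*,x-a\rangle+\frac14\langle q_1-q_2,x_1-x_2\rangle=\frac12\sum_{i=1}^2\langle q_i-a^*,x_i-a\rangle\ge0.$$
By (2.2), $\langle q_1-q_2,x_1-x_2\rangle\ge0$. □

The next lemma needs no assumption on $V$.

**Lemma 2.5.** *Let $h$ run through a positive sequence tending to zero. Suppose that $x_h\in C$ and that $f_h=(x_h-W_hx_h)/h$ is bounded. Define $u_h,v_h,z_h$ by (1.1), and put $q_h=(z_h-S(h)z_h)/h$. Then $\|x_h-u_h\|\to0$, and there are numbers $\varepsilon_h\to0$ such that*
$$\langle f_h-\theta q_h,y-u_h\rangle\le\Phi(u_h,y)+\varepsilon_h\quad\text{for all }y\in C.\tag{2.3}$$
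*Furthermore, for every $(a,a^*)\in M$,*
$$\limsup\,\langle q_h-a^*,a-u_h\rangle\le0,\tag{2.4}$$
$$\limsup\,\big[\Phi(a,u_h)+\langle f_h-\theta a^*,a-u_h\rangle\big]\le0.\tag{2.5}$$

*Proof.* Let $K$ denote constants independent of $h$ and $y$. We have $\|u_h-v_h\|+\|v_h-z_h\|\le Kh$ and
$$h(f_h-\theta q_h)=(x_h-u_h)+\theta(u_h-v_h)+\theta(v_h-z_h).\tag{2.6}$$
The definitions of $T_h$ and $P_C$ give
$$\begin{aligned}h^{-1}\langle x_h-u_h,y-u_h\rangle&\le F(u_h,y)+\langle Gx_h,y-u_h\rangle,\\ h^{-1}\langle u_h-v_h,y-v_h\rangle&\le\langle Bu_h,y-v_h\rangle,\\ h^{-1}\langle v_h-z_h,y-z_h\rangle&\le\langle Av_h,y-z_h\rangle.\end{aligned}$$
Adding these with weights $1,\theta,\theta$, we obtain (2.3) with the bounded sequence $\varepsilon_h=K(h+\|x_h-u_h\|)$.

Put $\bar z_h=h^{-1}\int_0^hS(\tau)z_h\,d\tau$. Inequality (2.1) reads
$$\langle q_h,a-z_h\rangle+\frac h2\|q_h\|^2\le\langle a^*,a-\bar z_h\rangle.$$
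Since $|\langle q_h,z_h-u_h\rangle|\le\frac h4\|q_h\|^2+Kh$, it follows that
$$\langle q_h,a-u_h\rangle+\frac h4\|q_h\|^2\le\langle a^*,a-\bar z_h\rangle+Kh.\tag{2.7}$$
Add $\theta$ times (2.7) to (2.3) with $y=a$. As $\Phi(u_h,a)\le-\Phi(a,u_h)$ is bounded above, $h\|q_h\|^2$ is bounded. Thus $\|z_h-S(h)z_h\|\to0$. By (2.6), $\|x_h-u_h\|\to0$, and so $\varepsilon_h\to0$.

Next, we show that $\bar z_h-z_h\rightharpoonup0$. Fix $a\in D(M)$. By (2.1), the function $\tau\mapsto\|S(\tau)z_h-a\|^2$ increases by at most $O(h)$ over any subinterval of $[0,h]$. Its values at the two endpoints differ by $o(1)$. Therefore
$$\sup_{0\le\tau\le h}\big|\|S(\tau)z_h-a\|^2-\|z_h-a\|^2\big|\to0.$$
Subtracting the expressions for two points $a,a'\in D(M)$ and averaging in $\tau$, we get $\langle\bar z_h-z_h,a-a'\rangle\to0$. The vectors $\bar z_h-z_h$ are bounded and lie in the closed span of $D(M)-D(M)$, so they tend weakly to zero.

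Now (2.7) gives (2.4). Combining (2.3), (2.4) and (A2) gives (2.5). □

Our last lemma describes the sets that are not reflexive bodies.

**Lemma 2.6.** *Suppose that $H$ is separable and $C$ is not a reflexive body. After a translation and a dilation of $C$, there are a dense convex set $D\subset C$, a bounded affine function $\Lambda:D\to\mathbb R$, a unit vector $e$ and a constant $\kappa\ge0$ with the following properties.*

1. *The points $0$ and $e$ belong to $D$, and $\Lambda(0)=\Lambda(e)=0$.*
2. *Both points lie in the closure of $\Lambda^{-1}(1)$ and in the closure of $\Lambda^{-1}(-1)$.*
3. *For every finite $E\subset D$, there is $k\in H$ such that $\langle k,\cdot\rangle=\Lambda$ on $E$ and $\langle k,\cdot\rangle\le\kappa$ on $C$.*

*Proof.* In (3), it suffices to approximate $\Lambda$ arbitrarily well on $E$. Indeed, the range of $k\mapsto(\langle k,y\rangle)_{y\in E}$ is finite-dimensional, so it then contains $\Lambda|_E$. A sufficiently small error can be removed by a small change in $k$, at the cost of replacing $\kappa$ by $\kappa+1$. It also suffices to find $e\ne0$, since a dilation then normalizes it.

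*Case 1: a translate of $C$ has interior in $V$.* Assume that $0$ is an interior point. The space $V$ is not reflexive.

Suppose that every element of $V^*$ were continuous on $C-C$ for the norm of $H$. By convexity of their level sets, these functionals would be weakly continuous there. Then $C-C$ would be weakly compact in $V$, which is impossible.

Hence there are $\Lambda\in V^*$ and a $V$-bounded sequence $(w_n)$ with $w_n\to0$ in $H$ and $\Lambda(w_n)=1$. Multiplying $\Lambda$ by a large constant, we may make $\sup_n\|w_n\|_V$ as small as we wish. Choose a small nonzero $e\in\ker\Lambda$. Then $\pm w_n$ and $e\pm w_n$ lie in $C$, which proves (1) and (2) with $D=C$.

Since $C-C$ is closed in $H$, the bipolar theorem shows that
$$\{k\in H:\langle k,\cdot\rangle\le1\text{ on }C-C\}$$
is weak\* dense in the unit ball of $V^*$. This gives the approximation required in (3).

*Case 2: no translate of $C$ has interior in $V$.* Let $(d_i)$ be dense in $C$, and let $b_j$ be the average of $d_1,\dots,d_j$. There is $w\in C-C$ such that $b_j+j^{-1}4^{-j}w\notin C$. Separating this point from $C$ and normalizing, we find a continuous affine function $g_j$ on $H$ with
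$$\inf_Cg_j=0,\qquad\sup_Cg_j=1,\qquad g_j(b_j)\le j^{-1}4^{-j}.$$
In particular, $g_j(d_i)\le4^{-j}$ for $i\le j$.

Choose $c_j$ among the $d_i$ with $g_j(c_j)\ge1/2$, and put $m=\sum_{j\ge1}2^{-j}c_j$. Then $g_j(m)\ge2^{-j-1}$, so $g_j(d_i)/g_j(m)\to0$ for each $i$. Let $D$ consist of those $x\in C$ for which
$$\Lambda(x)=\lim_{j\to\infty}\Big(1-\frac{g_j(x)}{g_j(m)}\Big)$$
exists and belongs to $[-1,1]$. This set is convex, and $\Lambda(m)=0$.

For $\rho\in\{0,1,2\}$ and $N\ge1$, the point
$$(1-\rho2^{-N})d_i+\rho\sum_{l>N}2^{-l}c_l$$
belongs to $D$, and $\Lambda$ takes the value $1-\rho$ there. Thus each of the levels $-1,0,1$ is dense in $C$. Translate $m$ to the origin. Since $C$ is not a singleton, we can choose $e\ne0$ at level zero. The functions $1-g_j/g_j(m)$ are now linear and at most $1$ on $C$, so they give the approximation in (3). □

## 3. Main results

We first prove convergence on reflexive bodies, and then construct counterexamples on the remaining sets.

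### 3.1. Convergence of the small-step limit

Define an operator $L\subset C\times H$ as follows: $f\in Lx$ if there is $q\in\widetilde Mx$ such that
$$F(x,y)+\langle Gx+\theta(Ax+Bx+q),\,y-x\rangle\ge\langle f,y-x\rangle\quad\text{for all }y\in C.\tag{3.1}$$
The multiplier $q$ lies in $V^*$ and need not be represented by an element of $H$.

**Theorem 3.1.** *Let $C$ be a reflexive body in a real Hilbert space. For all data on $C$, the operator $L$ is monotone and $\overline{D(L)}=C\subset R(I+\lambda L)$ for every $\lambda>0$. For every $x\in C$,*
$$\lim_{n\to\infty}(W_{t/n})^nx=\lim_{n\to\infty}\Big(I+\frac tnL\Big)^{-n}x$$
*in norm, uniformly for bounded $t\ge0$.*

*Proof.* Let $f_i\in Lx_i$ with multipliers $q_i$, for $i=1,2$. By (3.1), (A2) and Lemma 2.4,
$$\langle f_1-f_2,x_1-x_2\rangle\ge\theta\langle q_1-q_2,x_1-x_2\rangle\ge0.\tag{3.2}$$
So $L$ is monotone.

Fix $w\in C$ and $\lambda>0$. For small $h$, the contraction principle gives a unique $x_h\in C$ with
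$$f_h:=\frac{x_h-W_hx_h}{h}=\frac{w-x_h}{\lambda}.$$
Let $h$ run through any positive sequence tending to zero. Lemma 2.5 applies.

First, we show that $(q_h)$ is bounded in $V^*$. By Lemma 2.4, there is $c\in\operatorname{conv}D(M)$ such that $c-C$ is a neighbourhood of zero in $V$. By (2.4), $\langle q_h,c-u_h\rangle$ is bounded above. By (2.3) and (A2), $\langle q_h,u_h-y\rangle$ is bounded above for each $y\in C$. Hence so is $\langle q_h,c-y\rangle$. The uniform boundedness principle proves the claim.

Passing to a subsequence, we may assume that
$$x_h\rightharpoonup x\ \text{ in }H,\qquad q_h\rightharpoonup q\ \text{ in }V^*,\qquad\|x_h-x\|^2\to\delta,\qquad\langle q_h,u_h-x\rangle\to\gamma.$$
From (2.4), we obtain
$$\langle q-a^*,x-a\rangle\ge-\gamma\quad\text{for all }(a,a^*)\in M.\tag{3.3}$$
Therefore $\gamma\ge0$ by (2.2).

Put $f=(w-x)/\lambda$. Then $\langle f_h,y-u_h\rangle\to\langle f,y-x\rangle+\delta/\lambda$. Thus (2.3), (A2) and weak lower semicontinuity give
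$$\langle f-\theta q,y-x\rangle+\frac\delta\lambda+\theta\gamma\le-\Phi(y,x)\quad\text{for all }y\in C.\tag{3.4}$$
Taking $y=x$, we find that $\delta=\gamma=0$. Hence $x_h\to x$, and $q\in\widetilde Mx$ by (3.3).

Next, let $y_s=x+s(y-x)$, where $0<s<1$. By (A1), (A4) and (3.4),
$$0\le s\Phi(y_s,y)+(1-s)\Phi(y_s,x)\le s\big[\Phi(y_s,y)-(1-s)\langle f-\theta q,y-x\rangle\big].$$
Dividing by $s$ and using (A3), we obtain (3.1). Thus $w\in x+\lambda Lx$. Since $L$ is monotone, this determines $x$, and so the whole family $x_h$ converges to $(I+\lambda L)^{-1}w$.

Finally, let $(a,a^*)\in M$ and take $w=a$. By (3.3) and (3.4),
$$\lambda^{-1}\|a-x\|^2\le\theta\langle a^*,a-x\rangle-\Phi(a,x).\tag{3.5}$$
The right side is bounded above independently of $\lambda$. Letting $\lambda\to0$ gives $D(M)\subset\overline{D(L)}$, so $\overline{D(L)}=C$. The conclusion now follows from Lemma 2.3. □

**Corollary 3.2.** *Let $C$ be a reflexive body, and let $p_h$ be the output (1.2). Every weak limit of $p_h$ along a sequence $h\to0$ is a zero of $L$. If $F$ is strongly monotone, then $L$ has exactly one zero, and $p_h$ converges to it in norm.*

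*Proof.* Repeat the preceding argument with $x_h=p_h$ and $f_h=f=0$. We obtain (3.3), and also (3.4) without the term $\delta/\lambda$. Hence $\gamma=0$ and $0\in Lx$.

If $F$ is strongly monotone, then (2.3) with $y=x$ gives $\mu\delta+\theta\gamma\le0$, so $\delta=0$. Moreover, (3.2) gains the term $\mu\|x_1-x_2\|^2$, so the zero is unique. □

**Example 3.3.** Regard complex $\ell^2$ as a real Hilbert space. Put
$$C=\Big\{x:\sum_{n\ge1}n^2|x_n|^2\le1\Big\},\qquad S(t)x=(e^{-in^2t}x_n)_{n\ge1},$$
$$F(x,y)=\varphi(y)-\varphi(x),\qquad\varphi(x)=\sum_{n\ge1}\big(n^2|x_n|^2+\operatorname{Re}x_n\big).$$
Then $C$ is a reflexive body, so Theorem 3.1 applies.

By Lemma 2.2, $x\in D(M)$ requires $(n^2x_n)\in\ell^2$. If $f\in A_Fx$, the Lagrange multiplier rule in $V$ gives $f_n=1+cn^2x_n$ for some $c\ge2$, so $n^2x_n\to-1/c$. Hence
$$D(M)\cap D(A_F)=\emptyset.$$
Also, $M$ is not a subdifferential, because it has nonconstant periodic orbits. Thus the product formulas of [5, 12, 13] do not cover this example.

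On an arbitrary set, continuity of $F$ at the diagonal can replace the geometric assumption.

**Theorem 3.4.** *Let data be given on any nonempty bounded closed convex set $C$. Suppose that $\liminf_{a\to x}F(a,x)\ge0$ for every $x\in C$. Then (1.3) exists in norm for every $x\in C$, uniformly for bounded $t\ge0$.*

*Proof.* Let $L'$ consist of the pairs $(x,f)\in C\times H$ such that
$$\Phi(a,x)\le\langle\theta a^*-f,a-x\rangle\quad\text{for all }(a,a^*)\in M.$$
Given $(x_1,f_1),(x_2,f_2)\in L'$, put $x=(x_1+x_2)/2$. Test both inequalities with $a=(I+\rho M)^{-1}x$ and $a^*=(x-a)/\rho$. Since $\langle a^*,a-x\rangle\le0$, convexity gives
$$\Phi(a,x)\le-\tfrac12\langle f_1,a-x_1\rangle-\tfrac12\langle f_2,a-x_2\rangle.$$
Letting $\rho\downarrow0$ shows that $L'$ is monotone.

Define $x_h$ as in Theorem 3.1, and pass to a sequence with $x_h\rightharpoonup x$ and $\|x_h-x\|^2\to\delta$. With $f=(w-x)/\lambda$, inequality (2.5) gives
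$$\Phi(a,x)+\delta/\lambda\le\langle\theta a^*-f,a-x\rangle.$$
Testing again with $a=(I+\rho M)^{-1}x$ yields $\delta=0$. Therefore $x_h\to(I+\lambda L')^{-1}w$. Inequality (3.5) still holds, so $D(L')$ is dense in $C$ and Lemma 2.3 applies. □

### 3.2. Divergence on all other sets

**Theorem 3.5.** *Let $H$ be separable, and let $C$ be a nonempty bounded closed convex set that is not a reflexive body. Then there are a nonexpansive semigroup $S$ on $C$ and a bounded, strongly monotone bifunction $F$ satisfying (A1)–(A4), with the following properties.*

1. *The resolvents $T_h$ are the proximal mappings of a bounded lower semicontinuous convex function on $C$.*
2. *Each $S(h)T_h$ has a unique fixed point $p_h$, and $(p_{1/n})$ does not converge weakly.*
3. *For some $t>0$, the sequence $(S(t/n)T_{t/n})^nx$ fails to converge weakly for every $x\in C$.*

*Proof.* The assertion is invariant under translations and dilations, so we may take $D,\Lambda,e,\kappa$ from Lemma 2.6. We shall construct a sequence of pairs, each consisting of a generator and a convex function. Each pair can be taken arbitrarily close to the preceding one, while the fixed points for small $h$ alternate between two disjoint half-spaces.

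Let $\widehat C$ be the closure of the graph of $\Lambda$ in $H\times\mathbb R$. It is bounded and convex, and it projects onto $C$. The function
$$\underline\Lambda(x)=\min\{\xi:(x,\xi)\in\widehat C\}$$
is bounded, convex and lower semicontinuous on $C$.

**Step 1. The pair associated with $k_1,\dots,k_j\in H$.** For $X=(x,\xi)\in\widehat C$, write
$$\xi_i=\langle k_i,x\rangle\quad(1\le i\le j),\qquad\xi_{j+1}=\xi,\qquad\xi_{j+2}=1.$$
Define $\eta_i$ in the same way for $Y=(y,\eta)$, and put
$$b_j(X,Y)=\sum_{i=1}^{j+1}(\xi_i-\xi_{i+1})(\eta_i-\xi_i).$$
With $\delta_i=\xi_i-\eta_i$, we have $\delta_{j+2}=0$ and
$$b_j(X,Y)+b_j(Y,X)=-\frac12\delta_1^2-\frac12\sum_{i=1}^{j+1}(\delta_i-\delta_{i+1})^2\le0.\tag{3.6}$$
Declare that $f\in M_jx$ if some $X=(x,\xi)\in\widehat C$ satisfies
$$b_j(X,Y)\ge\langle f,y-x\rangle\quad\text{for all }Y\in\widehat C.\tag{3.7}$$

By (3.6), $M_j$ is monotone. For $w\in H$ and $\lambda>0$, condition (3.7) with $f=(w-x)/\lambda$ is a variational inequality on $\widehat C$ for a continuous affine monotone mapping. Such an inequality is solvable on every nonempty bounded closed convex set [8]. Hence $M_j$ is maximal. If $w\in C$, testing with a point of $\widehat C$ above $w$ gives $\|w-x\|^2\le\lambda\sup b_j$. Thus $M_j\in\mathcal M(C)$.

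Directly from (3.7), we also have
$$(y,1)\in\widehat C\quad\Longrightarrow\quad\sum_{i=1}^j(\eta_i-\eta_{i+1})k_i\in M_jy,\tag{3.8}$$
where $\eta_i=\langle k_i,y\rangle$ for $i\le j$ and $\eta_{j+1}=1$.

Next, put
$$\ell_i(x)=\begin{cases}\langle k_i,x\rangle,&i\text{ even},\\ \langle k_i,x\rangle-\frac12\langle e,x\rangle,&i\text{ odd},\end{cases}$$
and define, for $x\in C$,
$$\varphi_j(x)=\frac18\|x\|^2+\max\Big\{\underline\Lambda(x),\ \underline\Lambda(x)-\frac12\langle e,x\rangle,\ \ell_1(x),\dots,\ell_j(x)\Big\}.$$
Extend $\varphi_j$ by $+\infty$ outside $C$. Then $\partial\varphi_j\in\mathcal M(C)$.

Let $S_j$ be the semigroup of $M_j$. The mapping $S_j(h)(I+h\partial\varphi_j)^{-1}$ is a contraction with constant $(1+h/4)^{-1}$. Denote its fixed point by $p_h^j$. Apply (2.5) with the bifunction $\varphi_j(y)-\varphi_j(x)$, $G=A=B=0$ and $\theta=1$. It shows that every weak limit $x$ of $p_h^j$ along a sequence $h\to0$ satisfies
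$$\varphi_j(x)\le\varphi_j(y)+\langle f,y-x\rangle\quad\text{for all }(y,f)\in M_j.\tag{3.9}$$

**Step 2. Adding a vector can change the pair arbitrarily little.** Fix a neighbourhood of $(M_j,\partial\varphi_j)$ in $\mathcal M(C)^2$. We claim that there is a finite set $E\subset D$ such that $(M_{j+1},\partial\varphi_{j+1})$ lies in this neighbourhood whenever $\langle k_{j+1},\cdot\rangle=\Lambda$ on $E$. It suffices to control each resolvent at one given point $w\in H$.

Let $x=(I+M_j)^{-1}w$ and $x'=(I+M_{j+1})^{-1}w$, with corresponding points $X,X'\in\widehat C$. Choose $y\in D$ such that $Y=(y,\Lambda(y))$ is close to $X$, and include $y$ in $E$. Since $\langle k_{j+1},y\rangle=\Lambda(y)$, the new summand vanishes and
$$b_{j+1}(Y,X')=b_j(Y,X').$$
By (3.6), (3.7) and the Lipschitz continuity of $b_j$ on $\widehat C\times\widehat C$,
$$\begin{aligned}\langle w-x',y-x'\rangle&\le-b_j(Y,X')\\&\le-b_j(X,X')+K\|Y-X\|\\&\le\langle w-x,x-x'\rangle+K\|Y-X\|.\end{aligned}$$
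Hence $\|x-x'\|^2\le K'\|Y-X\|$, where $K'$ is independent of $y$ and $k_{j+1}$. This can be made arbitrarily small.

For the other resolvent, put $\Psi_j=\varphi_j+\frac12\|\cdot-w\|^2$. Let $x$ and $x'$ minimize $\Psi_j$ and $\Psi_{j+1}$, respectively. Since $\Psi_j\le\Psi_{j+1}$,
$$\tfrac12\|x-x'\|^2\le\Psi_j(x')-\Psi_j(x)\le\Psi_{j+1}(y)-\Psi_j(x)\quad\text{for all }y\in C.\tag{3.10}$$
Choose $y\in D$ with $(y,\Lambda(y))$ close to $(x,\underline\Lambda(x))$, and include it in $E$. Then
$$\varphi_{j+1}(y)\le\frac18\|y\|^2+\max\Big\{\Lambda(y),\ \Lambda(y)-\frac12\langle e,y\rangle,\ \ell_1(y),\dots,\ell_j(y)\Big\}.$$
This bound is independent of $k_{j+1}$ and tends to $\varphi_j(x)$ as $(y,\Lambda(y))\to(x,\underline\Lambda(x))$. Together with (3.10), it proves the claim.

**Step 3. The fixed points alternate.** We start with $k_1=0$ and always require
$$\langle k_i,e\rangle=0,\qquad\sup_C\langle k_i,\cdot\rangle\le\kappa.\tag{3.11}$$

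Let $j$ be even. Since $(0,1)\in\widehat C$, (3.8) gives $-k_j\in M_j0$. Also $\varphi_j(0)=0$, because $\underline\Lambda(0)\le0$. By (3.9), every weak limit $x$ satisfies
$$\tfrac18\|x\|^2+\langle k_j,x\rangle\le\varphi_j(x)\le\langle k_j,x\rangle.$$
Thus $x=0$, and
$$\langle e,p_h^j\rangle<\tfrac1{10}\quad\text{for all sufficiently small }h.\tag{3.12}$$

Now let $j\ge3$ be odd. Before choosing $k_j$, take $y'\in D$ close to $e$ with $\Lambda(y')=1$. We require $\langle k_j,y'\rangle=1$ and put $y=(e+y')/2$. The points $(e,1)$, $(e,-1)$ and $(y',1)$ belong to $\widehat C$. Hence
$$(y,1)\in\widehat C,\qquad\underline\Lambda(y)\le0,\qquad\langle k_j,y\rangle=\tfrac12.$$
Below, $o(1)$ denotes a term that tends to zero as $y'\to e$, uniformly in $k_j$ and $x\in C$, with $k_1,\dots,k_{j-1}$ fixed. By (3.11), $\langle k_i,y\rangle=o(1)$ for $i<j$. Also $\langle e,y\rangle=1+o(1)$. Therefore $\varphi_j(y)\le\frac18+o(1)$, and (3.8) provides $f\in M_jy$ with
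$$f=-\tfrac12(k_{j-1}+k_j)+o(1),\qquad\langle f,y\rangle=-\tfrac14+o(1).$$
For every $x\in C$,
$$\begin{aligned}-\langle f,x\rangle&=\tfrac12\big(\ell_{j-1}(x)+\ell_j(x)\big)+\tfrac14\langle e,x\rangle+o(1)\\&\le\varphi_j(x)+\tfrac14\langle e,x\rangle+o(1).\end{aligned}$$
Substituting into (3.9), we obtain $\langle e,x\rangle\ge\frac12-o(1)$ for every weak limit $x$. If $y'$ is close enough to $e$, it follows that
$$\langle e,p_h^j\rangle>\tfrac25\quad\text{for all sufficiently small }h.\tag{3.13}$$

**Step 4. Passage to the limit.** The map $M\mapsto(I+M)^{-1}$ identifies $\mathcal M(C)$ with the firmly nonexpansive mappings $H\to C$ that have dense range. Since $H$ is separable, the space of all firmly nonexpansive mappings $H\to C$ is completely metrizable, and those with dense range form a $G_\delta$ subset. We may therefore fix a complete compatible metric on $\mathcal M(C)^2$.

Consider pairs $(M,\partial\varphi)$ for which $\varphi-\frac18\|\cdot\|^2$ is convex. For fixed $h$, the fixed point of $S(h)(I+h\partial\varphi)^{-1}$ depends continuously on the pair. This follows from Lemma 2.2 and the common contraction constant.

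Put $n_1=r_1=1$. For $j\ge2$, use Lemma 2.6(3) to choose $k_j$ satisfying the requirements of Step 3, with $(M_j,\partial\varphi_j)$ within $r_{j-1}$ of the preceding pair. This is possible because, apart from the bound $\kappa$, Steps 2 and 3 only prescribe agreement with $\Lambda$ at finitely many points.

Choose $n_j>n_{j-1}$ such that (3.12) or (3.13), according to the parity of $j$, holds at $h=1/n_j$. Then choose $0<r_j\le r_{j-1}/2$ such that this inequality persists for all pairs of the above kind at distance at most $2r_j$.

The pairs form a Cauchy sequence, and their limit is at distance at most $2r_j$ from the $j$th pair. By (3.11), the functions $\varphi_j$ increase to a function
$$\varphi=\psi+\tfrac18\|\cdot\|^2,$$
where $\psi$ is bounded, convex and lower semicontinuous on $C$. Increasing convergence of lower semicontinuous convex functions to a proper function implies convergence of their proximal mappings [2, Chapter 3]. Thus the limit pair is $(M,\partial\varphi)$ for some $M\in\mathcal M(C)$.

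Let $S$ be the semigroup of $M$, and put
$$F(x,y)=\psi(y)-\psi(x)+\tfrac14\langle x,y-x\rangle.$$
This bifunction is bounded, strongly monotone and satisfies (A1)–(A4). Its resolvents are $T_h=(I+h\partial\varphi)^{-1}$, which proves (1). By construction,
$$\langle e,p_{1/n_j}\rangle<\tfrac1{10}\quad(j\text{ even}),\qquad\langle e,p_{1/n_j}\rangle>\tfrac25\quad(j\ge3\text{ odd}).$$
This proves (2).

Finally, choose a positive integer $t$ with $(4/5)^t\operatorname{diam}C<1/10$. For every $x\in C$ and $n\ge1$,
$$\big\|(S(1/n)T_{1/n})^{tn}x-p_{1/n}\big\|\le\Big(1+\frac1{4n}\Big)^{-tn}\operatorname{diam}C<\frac1{10}.$$
Along the indices $tn_j$, the inner products of the sequence in (3) with $e$ are therefore alternately below $1/5$ and above $3/10$. This proves (3). □

The data of Theorem 3.5, with $G=A=B=0$, have $\Omega=\emptyset$, since a point of $\Omega$ would equal $p_h$ for every $h$. They therefore lie outside the hypotheses of [11].

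**Corollary 3.6.** *For a nonempty bounded closed convex subset $C$ of a separable real Hilbert space, the following are equivalent.*

1. *$C$ is a reflexive body.*
2. *For all data on $C$, all $x\in C$ and all $t>0$, the sequence $(W_{t/n})^nx$ converges.*
3. *For all data on $C$ with $F$ strongly monotone, the output $p_h$ converges as $h\to0$.*

*In (2) and (3), convergence may be understood either weakly or in norm.*

*Proof.* Theorem 3.1 and Corollary 3.2 show that (1) implies the norm versions of (2) and (3). If (1) fails, Theorem 3.5 with $G=A=B=0$ and $\theta=1$ refutes both weak versions. □

**Corollary 3.7.** *The equivalent properties of Corollary 3.6 hold on the unit balls of $L^p[0,1]\subset L^2[0,1]$ for $2\le p<\infty$, and of $\ell^p\subset\ell^2$ for $1<p\le2$. They fail on the unit balls of $L^\infty[0,1]$ and $\ell^1$, on the Hilbert cube $\{x\in\ell^2:|x_n|\le1/n\}$, and on the nonnegative part of the unit ball of $\ell^2$.*

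*Proof.* For each ball, $V$ is the corresponding space $L^p$ or $\ell^p$ with a proportional norm. For the Hilbert cube, $V$ is isomorphic to $\ell^\infty$. For the last set, $V=\ell^2$ with an equivalent norm, but the set has empty interior. □
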